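# Stepwise penalized regression for unknown nested clusters with arbitrary correlation levels

Claude

*Autonomous unpublished manuscript*

We study sparse regression when the covariates form unknown nested clusters, each driven by a few latent factors. The error bound of Cao, Wang and Yang for such data is proportional to $1/\kappa$, where $\kappa$ is a restricted eigenvalue, so it deteriorates as the clusters become tight. We give a stepwise estimator whose prediction error is free of $\kappa$ and whose $l_2$ error has the minimax order $\sigma\{q\log(ep/q)/(n\kappa)\}^{1/2}$ for every $q$-sparse coefficient vector. It runs in polynomial time when the numbers of levels and of factors per cluster are fixed. A conditional clustering algorithm makes the exponent of the running time independent of the number of factors, at a cost polynomial in that number and in $\log(1/\kappa)$. We also prove sign consistency at the optimal signal strength, without an irrepresentable condition.

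Keywords and phrases: Multi-level correlations, Canonical correlation clustering, Factor models, Minimax rate.

## 1. INTRODUCTION

Stock returns move with the market, with their sectors and with their industries. Exposures differ from stock to stock, and the groups may outnumber the observations. Such a design has many nearly collinear sets of columns, and a sparse signal can be hidden by cancellation within one of them.

Cao, Wang and Yang [4] proposed multiple penalized regularization (MPR) for data with several correlation levels. Under a restricted eigenvalue (RE) condition with constant $\kappa$, their main theorem states that

$$\|\hat\beta-\beta\|_2\le \frac{8\sigma}{\kappa}\sqrt{\frac{q\log p}{n}}.\tag{1}$$

The Lasso and Slope replace $\log p$ by $\log(ep/q)$ but keep the factor $1/\kappa$ [2]. For Gaussian rows, the usual verification of the RE condition also needs $n\gtrsim q\log p/\kappa$ [18]. Best subset selection has the factor $1/\sqrt\kappa$, but it searches over all supports. Thresholded least squares attains that factor when $n\ge p$ [16].

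For general designs there is evidence that efficient methods cannot avoid the RE constant [9, 21]. Coordinate-separable penalties can be suboptimal even with clusters of two covariates [22]. For random supports, a slow prediction rate is attainable on every design [5].

Several methods exploit structure in the design. Canonical correlation clustering followed by the group Lasso [3] pays for the sizes of the active clusters. Factor adjustment [8] assumes a few pervasive factors. The preconditioned Lasso [11] needs a known dependency graph of small treewidth. Feature adaptation [12] needs a known covariance with few outlying eigenvalues.

The closest work is that of Kelner, Koehler, Meka and Rohatgi [13]. For an unknown covariance equal to a diagonal matrix plus a positive semidefinite matrix of rank $H$, they obtain prediction error $O(\sigma^2(q^2+H)\log p/n)$ in polynomial time. This is quadratic in $q$, and it is uninformative when the total number of factors exceeds $n$.

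We allow the total number of factors to be of order $p$ and obtain bounds linear in $q$. The clusters, their sizes and their loadings are unknown and unrestricted, and so are the support and the coefficient values. The main new ingredient is a clustering algorithm that finds the relevant near-collinearities without identifying the true clusters.

Several ideas are borrowed. The selection step follows forward–backward regression [20], and its forward analysis is related to the submodularity ratio [6]. Merging groups by canonical correlation comes from [3]. Recursive conditioning on connected sets resembles depth decompositions of matroids [10]. The proofs use maximum-volume bases [1] and an information count like that in correlation rounding [17].

Section 2 describes the method, Section 3 states the results, Section 4 gives examples and Section 5 concludes. Proofs are in the Appendix.

## 2. METHOD

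Let $y=X\beta+\epsilon$, where $X\in\mathbb R^{n\times p}$ is fixed and $\epsilon\sim N(0,\sigma^2I_n)$. The support $S$ of $\beta$ has at most $q$ elements, where $1\le q\le p$. Put $C=X^{\mathrm T}X/n$. Let $P_U$ be the projection onto the span of the columns indexed by $U$, and let $\mathrm{RSS}(U)=\|y-P_Uy\|_2^2$.

We describe correlations by a multilevel factor model, as in [15]. Let $\mathcal A_0,\dots,\mathcal A_K$ be partitions of $\{1,\dots,p\}$, each refining the next, with $\mathcal A_0$ consisting of singletons. Write $A_l(j)$ for the cluster of $\mathcal A_l$ containing $j$. The class $\mathcal H(K,h,\kappa)$ consists of the covariance matrices of vectors of the form

$$x_j=u_j+\sum_{l=1}^K\gamma_{jl}^{\mathrm T}f_{l,A_l(j)},\qquad \operatorname{Var}u_j\ge\kappa>0,\quad \operatorname{Var}x_j\le1.\tag{2}$$

Here the factors $f_{l,A}\sim N(0,I_h)$ and the centered Gaussian variables $u_j$ are all independent. The method uses $K,h\ge1$, but it does not use the partitions or the loadings $\gamma_{jl}$.

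Set $r=(h+1)^K$, $\eta_0=1/\{2r(K+1)\}$ and $M_0=D_0=2$. For $l=1,\dots,K$, let $M_l$ be the least integer $M\ge2$ with

$$M>16Kh\,\eta_{l-1}^{-2}\log(6MD_{l-1}/\kappa),\tag{3}$$

and put

$$N_l=2M_l+K,\qquad \eta_l=\frac{\eta_{l-1}}{2N_l},\qquad D_l=(6M_l+1)D_{l-1}.$$

For fixed $K$, induction on $l$ shows that $D_K$ and $1/\eta_K$ are bounded by polynomials in $h$ and $\log(e/\kappa)$.

Clustering is carried out conditionally on the current model $T$. For $U\subset T^c$, let $\langle U\rangle$ be the span of $\{(I-P_T)X_j:j\in U\}$. For subspaces $E,E'$, let $\rho(E,E')$ be the largest inner product between their unit vectors, or zero if either subspace is trivial.

The algorithm maintains a partition of $T^c$ into *blocks*. Each block $B$ has a level in $\{0,\dots,K\}$, a count $c(B)$, and a set of *ancestors*, which are blocks of higher level. Let $\bar B$ be the union of $B$ and its ancestors, and put

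$$E_B=\langle\bar B\rangle\ominus\langle\bar B\setminus B\rangle .$$

A block of level $l$ is *full* if $c(B)\ge M_l$. Distinct blocks $B,B'$ form an *$l$-conflict* if $B'$ has level $l$, $B$ has level at most $l$, and $\rho(E_B,E_{B'})>\eta_l$.

**Algorithm**

**Clustering.** Start from singletons of level 0, with count 1 and no ancestors. While there is a full block or a conflict, let $l$ be the highest level at which either occurs. Perform Step 1 or Step 2, and then Step 3.

*Step 1.* If a block $B$ of level $l$ is full, unite it with its ancestor of level $l+1$, if it has one. The new block has level $l+1$ and keeps the other ancestors of $B$. Its count is one plus the count of the absorbed ancestor, or one if there was none. (Stop if $l=K$. Under our conditions this never happens.)

*Step 2.* Otherwise take an $l$-conflict $(B,B')$. Let $\mathcal U$ consist of $B$, $B'$ and their ancestors.

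- If the members of $\mathcal U$ have distinct levels, make $\mathcal U\setminus\{B\}$ the set of ancestors of $B$.
- If not, let $l^*$ be the highest level shared by two members. Unite all members of level at most $l^*$ into one block of level $l^*$. Its count is the sum of the counts of those two members. Its ancestors are the remaining members of $\mathcal U$.

*Step 3.* Let $l^\circ$ be the level of the block just created or modified. Break every block of level below $l^\circ$ into singletons in their starting state.

**Selection and estimation.** We use one of two families of candidate sets.

- *Search I* uses all subsets of $T^c$ of size at most $r$. Put $\mu=r$.
- *Search II* uses the sets $\bar B$ produced by the clustering for $T$. Put $\mu=D_K/\eta_0$.

Given $\lambda_*>0$, let $i_0\ge0$ be the least integer with $2^{i_0}\lambda_*\ge\|y\|_2^2$. Start from $T=\emptyset$. For $\lambda=2^{i_0}\lambda_*,\dots,2\lambda_*,\lambda_*$ in turn, apply the following moves until neither is possible:

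- delete $j\in T$ if $\mathrm{RSS}(T\setminus\{j\})-\mathrm{RSS}(T)<\lambda/2$;
- add a candidate $R$ if $\mathrm{RSS}(T)-\mathrm{RSS}(T\cup R)>2\lambda|R|$.

The estimate $\hat\beta$ is the least squares fit on the final $T$. Every move lowers the penalized criterion $Q_\lambda(T)=\mathrm{RSS}(T)+\lambda|T|$ by at least $\lambda/2$.

## 3. THEORETICAL RESULTS

For $\alpha\ge1$, put $\Gamma=\alpha^2r^5\mu$ and $m=90\Gamma q$.

**Condition 1.** *There is $\Sigma\in\mathcal H(K,h,\kappa)$ such that, for every $v$ with at most $m$ nonzero entries,*

$$v^{\mathrm T}\Sigma v\le v^{\mathrm T}Cv\le\alpha\,v^{\mathrm T}\Sigma v .$$

**Condition 2** (for Search II only). *$\alpha\le1+\eta_K/4$.*

Suppose the rows of $X$ are independent $N(0,\Sigma_0)$ with $\Sigma_0\in\mathcal H(K,h,2\kappa)$, and let $1<\alpha\le2$ and $m\le p$. Gaussian singular value bounds [7] and a union bound over supports give Condition 1 with probability at least $1-2e^{-cn(\alpha-1)^2}$, provided

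$$n\ge c'(\alpha-1)^{-2}m\log(ep/m).$$

Here $c,c'$ are absolute constants and $\Sigma=2\Sigma_0/(1+\alpha)$. For Search I with $\alpha=2$, this sample size has order $q\log(ep/q)$, whatever the value of $\kappa$.

**Theorem 1.** *Assume Condition 1, and also Condition 2 if Search II is used. Take $\lambda_*=176\alpha r^2\sigma^2\log(ep/q)$. For every $q$-sparse $\beta$, with probability at least $1-\{q/(ep)\}^q$,*

$$\frac1n\|X(\hat\beta-\beta)\|_2^2\le1600\,\Gamma\,\frac{\sigma^2q\log(ep/q)}{n},$$

$$\|\hat\beta-\beta\|_2\le40\sigma\sqrt{\frac{\Gamma q\log(ep/q)}{n\kappa}},\qquad 
\|\hat\beta-\beta\|_1\le250\,\Gamma\sigma q\sqrt{\frac{\log(ep/q)}{n\kappa}} .$$

*On the same event, at most $160\Gamma q$ moves are made for each $\lambda$. Moreover:*

*(a) For Search I, $\Gamma=\alpha^2(h+1)^{6K}$ does not depend on $\kappa$. A move costs $p^r\operatorname{poly}(n,p)$ arithmetic operations.*

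*(b) For Search II and fixed $K$, $\Gamma$ is bounded by a polynomial in $h$ and $\log(e/\kappa)$. A move costs $\{(K+2)p+1\}^{K+1}\operatorname{poly}(n,p)$ arithmetic operations.*

*In both cases the degree of $\operatorname{poly}(n,p)$ is an absolute constant.*

**Remark 1.** For fixed $K,h,\alpha$, part (a) improves (1) from $1/\kappa$ to $1/\sqrt\kappa$ and from $\log p$ to $\log(ep/q)$. It also removes the bound on $\|\beta\|_\infty$ assumed in [4]. Relative to [13], it replaces $q^2+H$ by $q$.

**Remark 2.** The estimation rates in part (a) are minimax. Take Gaussian rows with $\Sigma=\kappa I+(1-\kappa)\mathbf 1\mathbf 1^{\mathrm T}\in\mathcal H(1,1,\kappa)$, and let $q\le p/8$. The sparse Varshamov–Gilbert lemma [19] gives a set of binary vectors of weight $q$, at mutual Hamming distance at least $q/2$, with log-cardinality at least $(q/8)\log\{1+p/(2q)\}$.

Multiply these vectors by $t$. Their differences are orthogonal to $\mathbf 1$, so the Kullback–Leibler divergences are at most $n\kappa t^2q/\sigma^2$. Fano's lemma with $t^2=c\sigma^2\log(ep/q)/(n\kappa)$ gives lower bounds of order $t\sqrt q$ in $l_2$ and $tq$ in $l_1$. In particular, the $l_1$ bound printed in [4] must be read with $q$ in place of $\sqrt q$.

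We next turn to sign consistency.

**Theorem 2.** *Assume the conditions of Theorem 1, but take $\lambda_*=176\alpha r^2\sigma^2\log(ep)$. Suppose*

$$\min_{j\in S}|\beta_j|\ge42\,\sigma\sqrt{\frac{\Gamma\log(ep)}{n\kappa}} .$$

*Then, with probability at least $1-1/p$, $\hat\beta$ equals the least squares estimate on $S$ and $\operatorname{sign}(\hat\beta)=\operatorname{sign}(\beta)$.*

**Remark 3.** Theorem 2 of [4] needs an irrepresentable condition, and its signal threshold contains a factor $\sqrt q$. Neither appears here. For Search I with fixed $K,h,\alpha$, the threshold matches the lower bound of Gao and Aragam [9, Theorem 3.3], which uses the covariance in Remark 2.

**Remark 4.** Condition 1 does not cover every design satisfying the RE condition. If an RE constant is known, one may project $\hat\beta$ onto the Euclidean ball centered at the MPR estimate with the radius in (1). Whenever this ball contains $\beta$, the resulting error is at most $\|\hat\beta-\beta\|_2$ and at most twice the bound (1).

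## 4. EXAMPLES

The simulation design of [4] has one group with correlation $0.9$, one with correlation $0.3$, and independent remaining covariates. Its covariance belongs to $\mathcal H(1,1,0.1)$. Replace $0.9$ by $1-\kappa$ and let $\kappa\to0$. The prediction bound and the required sample size for Search I do not change, and the same holds with any number of such groups.

A market, sector and industry model has $K=3$. Suppose there are $\sqrt p$ industries, every cluster carries $h=\lceil\log p\rceil$ factors, and $\kappa=p^{-10}$. Search II runs in polynomial time, needs $n=q\operatorname{polylog}p$ Gaussian observations, and has prediction error at most $\sigma^2q\operatorname{polylog}(p)/n$. The guarantee of [13] needs $n\gtrsim(q^2+\sqrt p\log p)\log p$ for this model.

Finally, zero loadings give $\Sigma=\kappa I$. Part (a) therefore also covers every normalized design with a bounded sparse condition number of order $m$.

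## 5. CONCLUSION

When strong correlations come from a bounded number of nested levels and factors per cluster, the best subset rates are attainable in polynomial time without knowing the clusters. Conditional clustering keeps the computation polynomial as the number of factors grows.

The constants grow quickly with $K$ and have not been optimized, and we make no claim about numerical performance. Search II loses a polylogarithmic factor in $1/\kappa$ and needs the factor structure to hold almost exactly. Removing these two restrictions remains open.

## APPENDIX

We first record two facts about the class (2).

**Lemma 1.** *The class $\mathcal H(K,h,\kappa)$ is closed under deleting coordinates and under conditioning on coordinates.*

*Proof of Lemma 1.* Deletion is immediate. For conditioning it suffices to treat one coordinate $x_j$. We work in the Hilbert space of centered Gaussian variables.

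For $1\le l\le K$, let $V_l$ be spanned by the factors of $A_l(j),\dots,A_K(j)$. Put $V_{K+1}=\{0\}$ and $V_0=V_1\oplus\operatorname{span}(u_j)$. Let $\Pi$ project onto $x_j^\perp$. Since $x_j\in V_0$, the map $\Pi$ sends $V_0$ into itself and fixes $V_0^\perp$.

Replace the factor space of $A_l(j)$ by $\Pi V_l\ominus\Pi V_{l+1}$. These spaces have dimension at most $h$ and are mutually orthogonal. They lie in $V_0$, so they are orthogonal to all other factors and to every $u_i$ with $i\ne j$.

For $i\ne j$, let $l$ be the first level with $i\in A_l(j)$, or $K+1$ if there is none. The component of $x_i$ in $V_0$ lies in $V_l$ and is mapped into $\Pi V_l$. Its other components are unchanged. Hence the variables $\Pi x_i$ have the form (2). □

**Lemma 2.** *Let $\Sigma\in\mathcal H(K,h,\kappa)$ be $k\times k$, and write $\|v\|_\Sigma^2=v^{\mathrm T}\Sigma v$.*

*(i) There is a basis $b_1,\dots,b_k$ of $r$-sparse vectors with $\|b_a\|_\Sigma=1$ such that $\|\theta\|_2^2\le r^3\|\sum_a\theta_ab_a\|_\Sigma^2$ for all $\theta$.*

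*(ii) $\Sigma^{-1}\preceq r^2\operatorname{diag}(\Sigma^{-1})$.*

*Proof of Lemma 2.* We use induction on $K$. For $K=0$ the matrix is diagonal and both claims hold with $r=1$. For $K\ge1$, $\Sigma$ is block diagonal along $\mathcal A_K$, so we may assume there is one top cluster. Then $\Sigma=\Sigma'+G^{\mathrm T}G$, where $G$ has $h$ rows and $\Sigma'\in\mathcal H(K-1,h,\kappa)$. Put $r'=r/(h+1)$.

(i) Let $(b_a)$ be the basis for $\Sigma'$. Among the vectors $Gb_a$ and the coordinate vectors of $\mathbb R^h$, choose $h$ vectors forming a matrix $L$ with the largest absolute determinant. Let $J$ index the chosen vectors of the form $Gb_i$. By Cramer's rule, all entries of $L^{-1}$ and of every $L^{-1}Gb_a$ lie in $[-1,1]$.

For $a\notin J$, let $t_{ai}$ be the coefficient of $Gb_i$ when $Gb_a$ is expanded in the columns of $L$. Set $b_a'=b_a-\sum_{i\in J}t_{ai}b_i$. This vector is $r$-sparse, with $\|b_a'\|_{\Sigma'}\le h+1$ and $\|Gb_a'\|_2^2\le h$. Hence $\|b_a'\|_\Sigma^2\le(h+1)^3$.

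Any $v=\sum_a\theta_ab_a$ can be written as

$$v=\sum_{a\notin J}\theta_ab_a'+v_J,\qquad v_J=\sum_{i\in J}\theta_i'b_i,$$

where the $\theta_i'$ are the corresponding entries of $L^{-1}Gv$. Every entry of $L^{-1}Gv$ is at most $\sqrt h\|Gv\|_2$ in absolute value. Therefore $\|v_J\|_{\Sigma'}\le h^{3/2}\|Gv\|_2$ and $\|Gv-Gv_J\|_2\le h\|Gv\|_2$. It follows that

$$\|v_J\|_\Sigma^2\le\{h^3+(h+1)^2\}\|Gv\|_2^2\le(h+1)^3\|Gv\|_2^2 .$$

As the new basis, take the normalized $b_a'$ together with a $\Sigma$-orthonormal basis of $\operatorname{span}\{b_i:i\in J\}$. All these vectors are $r$-sparse. The squared coefficients of $v$ in this basis sum to at most

$$(h+1)^3(\|\theta\|_2^2+\|Gv\|_2^2)\le(h+1)^3r'^3\|v\|_\Sigma^2=r^3\|v\|_\Sigma^2 .$$

(ii) Put $\Theta=\Sigma^{-1}$ and $\Theta'=\Sigma'^{-1}$. The matrix $\Theta'-\Theta$ has rank at most $h$, and $0\preceq\Theta'-\Theta\preceq r'^2\operatorname{diag}\Theta'$. Normalizing by the diagonal and taking traces gives $\sum_j(1-\Theta_{jj}/\Theta'_{jj})\le hr'^2$. So the set $Z=\{j:\Theta_{jj}<\Theta'_{jj}/2\}$ has at most $2hr'^2$ elements. Splitting $v$ over $Z$ and its complement,

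$$v^{\mathrm T}\Theta v\le2|Z|\sum_{j\in Z}\Theta_{jj}v_j^2+2r'^2\sum_{j\notin Z}\Theta'_{jj}v_j^2\le4hr'^2\sum_j\Theta_{jj}v_j^2 .$$

Since $4h\le(h+1)^2$, the claim follows. □

We now analyze the clustering. We shall use the following fact. If $N$ subspaces satisfy $\rho(E_i,E_j)\le\eta$ for $i\ne j$, and $N\eta\le1/2$, then

$$\|P_{E_1+\dots+E_N}f\|_2^2\le2\sum_i\|P_{E_i}f\|_2^2\quad\text{for all }f.\tag{4}$$

Indeed, $\|\sum e_i\|_2^2\ge\frac12\sum\|e_i\|_2^2$ for $e_i\in E_i$, and (4) follows from the Cauchy–Schwarz inequality.

Call a family $\mathcal T$ of blocks *closed* if it contains the ancestors of its members. Let $\rho(U_1,U_2\mid\mathcal T)$ be the value of $\rho$ for the projections of $\langle U_1\rangle$ and $\langle U_2\rangle$ onto $\langle\bigcup\mathcal T\rangle^\perp$. Let $\bar B_l$ be the union of the blocks of level at most $l$ in $\bar B$.

**Lemma 3.** *For any design, the following hold after every iteration of the clustering.*

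*(i) The ancestors of a block form a closed family with at most one block per level.*

*(ii) A block of level 0 has at most two elements. A block $B$ of level $l\ge1$ has $c(B)\le2M_l$ and $|B|\le\{3c(B)-2\}D_{l-1}$. Consequently $|\bar B|\le D_K$ for every block.*

*(iii) Let $B$ have level at most $l$. Let $\mathcal T$ be a closed family of at most $N_{l+1}$ blocks of level above $l$, containing all ancestors of $B$ above level $l$. (For $l=K$, take $\mathcal T=\emptyset$.) Then every partition of $\bar B_l$ into nonempty sets $U_1,U_2$ satisfies $\rho(U_1,U_2\mid\mathcal T)\ge\eta_l/2$.*

*The clustering stops within $\{(K+2)p+1\}^{K+1}$ iterations.*

*Proof of Lemma 3.* All three properties hold for starting singletons. An iteration leaves the blocks above level $l^\circ$, and the blocks of level $l^\circ$ not involved in it, unchanged together with their ancestors. It resets all blocks below level $l^\circ$. So only the new or modified block $B^\circ$ needs checking.

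Property (i) is immediate from Steps 1 and 2. By downward induction on the level, it implies that $\langle\bigcup\mathcal T\rangle=\sum_{B\in\mathcal T}E_B$ for every closed family $\mathcal T$. It also implies that a block never conflicts with one of its ancestors.

For (ii), the ancestor absorbed in Step 1 is not full, because $l$ was chosen highest. That step adds one to the count and at most $D_l$ elements. In Step 2 we have $l^*\ge l$, so neither block of level $l^*$ is full. If $l^*=0$, two singletons are united. If $l^*\ge1$, the counts add, and at most $2D_{l^*-1}$ elements come from lower levels. In each case the stated bounds are preserved.

For (iii), fix $l\ge l^\circ$ and a family $\mathcal T$ as in the statement for $B^\circ$. After Step 1 we have $\bar B^\circ_l=\bar B_l$, and the claim is inherited from $B$. The same is true after Step 2 if the conflict has level $l'>l$.

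Suppose Step 2 resolves an $l'$-conflict with $l'\le l$. Then $\bar B^\circ_l=\bar B_l\cup\bar B'_l$, and $\mathcal T$ meets the requirements of (iii) for both $B$ and $B'$ before the step. If the partition splits $\bar B_l$ or $\bar B'_l$, the claim is again inherited. Otherwise we may take $U_1=\bar B_l$ and $U_2=\bar B'_l$.

Choose unit vectors $e\in E_B$ and $e'\in E_{B'}$ with $e^{\mathrm T}e'>\eta_{l'}\ge\eta_l$. If $\mathcal T$ is empty, we are done. If not, there are no conflicts above level $l'$, so (4) applies. It shows that the projections of $e$ and $e'$ onto $\langle\bigcup\mathcal T\rangle$ have squared norm at most

$$2N_{l+1}\eta_{l+1}^2=\eta_l\eta_{l+1}\le\eta_l/2 .$$

Their residuals therefore have inner product at least $\eta_l/2$ and norms at most one. These residuals lie in the projections of $\langle U_1\rangle$ and $\langle U_2\rangle$, which proves (iii).

For termination, let $a(B)$ be the number of ancestors of $B$, and put

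$$\Phi_l=\sum_{B\text{ of level }l}\big[\,|B|\{2+a(B)\}-1\,\big]\in\{0,\dots,(K+2)p\}.$$

Each iteration increases $\Phi_{l^\circ}$ and leaves $\Phi_l$ unchanged for $l>l^\circ$. So $(\Phi_K,\dots,\Phi_0)$ increases lexicographically. □

**Lemma 4.** *Assume Conditions 1 and 2, and let $|T|+D_K\le m$. Then no block of level $K$ is ever full. At termination, every $R\subset T^c$ with $|R|\le r$ satisfies*

$$\mathrm{RSS}(T)-\mathrm{RSS}(T\cup R)\le\eta_0^{-1}\max_B\{\mathrm{RSS}(T)-\mathrm{RSS}(T\cup\bar B)\}.$$

*Proof of Lemma 4.* Let $x\sim N(0,\Sigma)$ be as in (2). We first compare sample and population correlations. Let $U_1,U_2,G$ be disjoint sets of total size at most $m$. Let $\tilde C$ and $\tilde\Sigma$ be the Schur complements of $C$ and $\Sigma$ on $U_1\cup U_2$ given $G$. Condition 1 gives $\tilde\Sigma\preceq\tilde C\preceq\alpha\tilde\Sigma$.

Vectors of unit $\tilde C$-norm have $\tilde\Sigma$-norm at most one. Their inner products under the two forms differ by at most $\alpha-1$, by the Cauchy–Schwarz inequality for $\tilde C-\tilde\Sigma$. By Condition 2, a sample conditional canonical correlation of at least $\eta_l/2$ thus gives a population one of at least $\eta_l/4$. In that case the mutual information satisfies

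$$I(x_{U_1};x_{U_2}\mid x_G)\ge-\tfrac12\log(1-\eta_l^2/16)\ge\eta_l^2/32 .\tag{5}$$

We claim that *a full block of level $l$ is never contained in one cluster of $\mathcal A_l$.* For $l=0$ this holds because a full block has two elements. Let $l\ge1$, assume the claim for $l-1$, and suppose a full block $H$ of level $l$ lies in $A\in\mathcal A_l$.

Call the earlier level-$l$ blocks from which $H$ was formed its predecessors. An iteration with $l^\circ>l$ removes every level-$l$ block, so none has occurred since the first predecessor appeared. The blocks above level $l$ have therefore been fixed during this period. The ancestors of each predecessor are ancestors of $H$.

The count $c=c(H)$ is the number of applications of Step 1 that contributed to $H$. Let $W_1,\dots,W_c$ be the full blocks of level $l-1$ promoted by these steps, in time order. Just before $W_t$ is promoted, let $\mathcal T_t$ consist of the existing predecessors of $H$ and the ancestors of $H$. This family is closed, contains the ancestors of $W_t$, and has at most $2M_l+K=N_l$ members. The sets $G_t=T\cup\bigcup\mathcal T_t$ satisfy

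$$G_1=T\cup(\bar H\setminus H),\qquad G_t\cup W_t\subset G_{t+1}\ \ (t<c),\qquad G_t\cup W_t\subset T\cup\bar H .$$

By induction, some $A'\in\mathcal A_{l-1}$ inside $A$ splits $W_t$ into nonempty sets $U_1=W_t\cap A'$ and $U_2=W_t\setminus A'$. Lemma 3(iii) and (5) give $I(x_{U_1};x_{U_2}\mid x_{G_t})\ge\eta_{l-1}^2/32$.

Let $F$ collect the factors of $A$ and of the higher clusters containing it. Its dimension is at most $Kh$. Given $F$, the coordinates inside $A'$ are independent of those outside $A'$. This remains true after conditioning on $x_{G_t}$, since each coordinate of $x_{G_t}$ lies on one of the two sides. By data processing,

$$I(x_{W_t};F\mid x_{G_t})\ge\eta_{l-1}^2/32 .$$

Summing over $t$ and using the chain rule,

$$\frac{c\,\eta_{l-1}^2}{32}\le I(x_H;F\mid x_{G_1})=\frac12\log\frac{\det\operatorname{Cov}(x_H\mid x_{G_1})}{\det\operatorname{Cov}(x_H\mid F,x_{G_1})}.$$

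The two covariance matrices differ by a matrix of rank at most $Kh$. The first is at most $|H|I$. The second is at least $\kappa I$, because of the terms $u_j$, $j\in H$. So the right side is at most $(Kh/2)\log(|H|/\kappa)$. Since $|H|\le6M_lD_{l-1}$, (3) gives $c<M_l$. This contradicts fullness and proves the claim.

A full block of level $K$ would therefore be split by a cluster of $\mathcal A_K$. Lemma 3(iii) and (5) would make the two parts dependent given $x_T$. But different clusters of $\mathcal A_K$ are independent given $x_T$. Hence no such block occurs, and the algorithm ends without conflicts.

At termination, all the spaces $E_B$ have pairwise correlation at most $\eta_0$. The blocks meeting $R$, together with their ancestors, form a closed family of at most $r(K+1)=1/(2\eta_0)$ blocks. By (4) and the inclusion $E_B\subset\langle\bar B\rangle$,

$$\|P_{\langle R\rangle}y\|_2^2\le\eta_0^{-1}\max_B\|P_{\langle\bar B\rangle}y\|_2^2 .$$

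This is the asserted inequality. □

Call $T$ *stationary at $\lambda$* if no move is possible. Under the conditions of Theorem 1, a stationary $T$ with $|T|\le84\Gamma q$ satisfies

$$\mathrm{RSS}(T)-\mathrm{RSS}(T\cup R)\le2\mu\lambda\quad\text{for all }R\subset T^c\text{ with }|R|\le r.\tag{6}$$

For Search I this holds by definition. For Search II it follows from Lemmas 3(ii) and 4, since $D_K\le\Gamma$.

**Lemma 5.** *Assume the design conditions of Theorem 1. Let $T$ be stationary at $\lambda$, with $|T|\le84\Gamma q$ and least squares fit $\hat b$. Put $k=|S\setminus T|$ and $t=|T\setminus S|$. Let $b$ be supported in $S$, and suppose that, for some $\nu,k_0\ge0$,*

$$\|P_{S\cup T}(y-Xb)\|_2^2\le\nu(t+k_0),\qquad\lambda\ge16\alpha r^2\nu .$$

*Then $\Delta=\|X(\hat b-b)\|_2$ satisfies*

$$\Delta^2\le(8\alpha r^3\mu+\tfrac12)\lambda k+4\nu k_0,\qquad t\le2\alpha r^2k+4\alpha r^2\Delta^2/\lambda .$$

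*Proof of Lemma 5.* Put $U=S\cup T$, so that $|U|\le m$. Apply Lemma 2(i) to $\operatorname{Cov}(x_{S\setminus T}\mid x_T)$, which is in the class by Lemma 1. Comparing Schur complements through Condition 1, we obtain

$$(I-P_T)Xb=\sum_{a=1}^kg_a,\qquad\sum_a\|g_a\|_2^2\le\alpha r^3\|(I-P_T)Xb\|_2^2\le\alpha r^3\Delta^2,$$

where $g_a\in\langle R_a\rangle$ and $|R_a|\le r$. The residual $y-X\hat b$ is orthogonal to the columns in $T$. By (6),

$$(y-X\hat b)^{\mathrm T}X(b-\hat b)=\sum_a(y-X\hat b)^{\mathrm T}g_a\le(2\alpha r^3\mu\lambda k)^{1/2}\Delta .$$

The left side equals $\Delta^2+(y-Xb)^{\mathrm T}X(b-\hat b)$, which is at least $\Delta^2-\{\nu(t+k_0)\}^{1/2}\Delta$. Hence

$$\Delta^2\le4\alpha r^3\mu\lambda k+2\nu(t+k_0).\tag{7}$$

For $j\in U$, let $d_j^U$ be the squared norm of $(I-P_{U\setminus\{j\}})X_j$, and let $z_j^U$ be this vector normalized. Define $d_j^T$ and $z_j^T$ likewise. The Gram matrix of the $z_j^U$ is $C_{UU}^{-1}$ rescaled to unit diagonal. Condition 1 and Lemma 2(ii) give $C_{UU}^{-1}\preceq\alpha r^2\operatorname{diag}(C_{UU}^{-1})$. Therefore

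$$\sum_{j\in U}(f^{\mathrm T}z_j^U)^2\le\alpha r^2\|f\|_2^2\quad\text{for all }f.\tag{8}$$

For $j\in T$, the vector $P_Tz_j^U$ is orthogonal to the columns in $T\setminus\{j\}$, so it is a multiple of $z_j^T$. Taking inner products with $X_j$ shows that its squared norm is $d_j^U/d_j^T$. Summing (8) over an orthonormal basis of the range of $P_U-P_T$ then gives

$$\sum_{j\in T}(1-d_j^U/d_j^T)\le\alpha r^2k .$$

So $d_j^U\ge d_j^T/2$ for all but at most $2\alpha r^2k$ indices in $T$.

By stationarity, $\hat b_j^2d_j^T=\mathrm{RSS}(T\setminus\{j\})-\mathrm{RSS}(T)\ge\lambda/2$ for every $j\in T$. Now apply (8) with $f=X(\hat b-b)$:

$$(t-2\alpha r^2k)\frac\lambda4\le\sum_{j\in T\setminus S}\hat b_j^2d_j^U\le\alpha r^2\Delta^2 .$$

This is the bound on $t$. It implies $2\nu t\le\lambda k/4+\Delta^2/2$, and substitution in (7) gives the bound on $\Delta^2$. □

*Proof of Theorem 1.* Put $\ell=\log(ep/q)$ and $\nu=11\sigma^2\ell$. We use the inequality $P(\chi_s^2\ge2s+3z)\le e^{-z}$, which follows from [14, Lemma 1]. There are at most $e^{s\ell}$ sets of size $s\ge q$. Take $z=3s\ell$ and sum over $s$. With probability at least $1-\sum_{s\ge q}e^{-2s\ell}\ge1-e^{-q\ell}$,

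$$\|P_U\epsilon\|_2^2\le\nu\max(|U|,q)\quad\text{for all }U.\tag{9}$$

We work on this event and use only that $\lambda_*\ge16\alpha r^2\nu$.

Let $T$ be stationary at some $\lambda\ge\lambda_*$, with $|T|\le84\Gamma q$. Lemma 5 with $b=\beta$ and $k_0=q$ gives

$$\Delta^2\le9\alpha r^3\mu\lambda q,\qquad|S\cup T|\le q+t\le39\Gamma q .\tag{10}$$

We check by induction over the stages that $|T|\le84\Gamma q$ throughout the run. At the first value of $\lambda$, the empty model is already stationary. Suppose the stage with penalty $\lambda$ starts from a model $T_0$ satisfying (10) with $2\lambda$ in place of $\lambda$. By (9),

$$Q_\lambda(T_0)-\|\epsilon\|_2^2\le2\Delta^2+\|P_{S\cup T_0}\epsilon\|_2^2+\lambda|T_0|\le78\lambda\Gamma q .$$

On the other hand, $\mathrm{RSS}(T)\ge\mathrm{RSS}(S\cup T)=\|\epsilon\|_2^2-\|P_{S\cup T}\epsilon\|_2^2$ for every $T$. Since $\nu\le\lambda/16$,

$$Q_\lambda(T)-\|\epsilon\|_2^2\ge\lambda(15|T|-q)/16 .$$

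Each move lowers $Q_\lambda$ by at least $\lambda/2$. Hence every model in this stage has $|T|\le84\Gamma q$, and the stage has at most $160\Gamma q$ moves. This completes the induction.

At the last stage, (10) gives $\|X(\hat\beta-\beta)\|_2^2\le1584\,\Gamma\sigma^2q\ell$. The vector $\hat\beta-\beta$ has at most $39\Gamma q$ nonzero entries, and $\Sigma\succeq\kappa I$. Condition 1 gives the $l_2$ bound, and the Cauchy–Schwarz inequality gives the $l_1$ bound.

Search I computes $O(p^r)$ least squares fits per move. For Search II, Lemma 3 bounds the number of clustering iterations, and each iteration compares at most $p^2$ pairs of subspaces of $\mathbb R^n$. This gives the stated costs. □

*Proof of Theorem 2.* On the event (9), the preceding proof shows that the final model $T$ is stationary with $|T|\le84\Gamma q$. Let $\beta^o$ be the least squares estimate on $S$, and put $\nu'=11\sigma^2\log(ep)$. The same chi-squared bound shows that, except with probability $2(ep)^{-2}$,

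$$\|(P_{S\cup R}-P_S)\epsilon\|_2^2\le\nu'|R|\quad\text{for all }R\subset S^c .$$

Each $\beta_j^o$ has variance at most $\sigma^2/(n\kappa)$. So, except with probability $2q(ep)^{-2}$,

$$\max_{j\in S}|\beta_j^o-\beta_j|\le2\sigma\{\log(ep)/(n\kappa)\}^{1/2}.$$

The three failure probabilities sum to less than $1/p$. Outside these events, $\beta^o$ has the signs of $\beta$, and $n\kappa(\beta_j^o)^2\ge1600\,\Gamma\sigma^2\log(ep)$ for all $j\in S$.

Since $P_{S\cup T}(y-X\beta^o)=(P_{S\cup T}-P_S)\epsilon$, Lemma 5 applies with $b=\beta^o$, $\nu=\nu'$ and $k_0=0$. With $k=|S\setminus T|$, it gives

$$1600\,\Gamma\sigma^2k\log(ep)\le n\kappa\|\hat\beta-\beta^o\|_2^2\le\|X(\hat\beta-\beta^o)\|_2^2\le1584\,\Gamma\sigma^2k\log(ep).$$

Thus $k=0$, and the same inequalities then give $\hat\beta=\beta^o$. □
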